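# Estimating Small Information Measures on Data Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the space needed to estimate a fixed linear combination $L$ of the joint entropies of a stream of records, to relative error $\varepsilon$, given that $|L|\ge 1/\Delta$. Estimating each entropy separately takes $\widetilde O(\Delta^2/\varepsilon^2)$ bits.

We first prove a dichotomy. If $L\ge0$ or $L\le 0$ is a valid information inequality, of Shannon type or not, then two passes and $\widetilde O(\Delta/\varepsilon^2)$ bits suffice. Every other $L$ needs $\Omega(\Delta^2/\varepsilon^2)$ bits in any constant number of passes.

We then settle the standard measures up to polylogarithmic factors. Conditional mutual information takes $\widetilde\Theta(\Delta/\varepsilon^2)$ bits in one pass or in any constant number of passes. Mutual information takes $\widetilde\Theta(\Delta/\varepsilon^2)$ bits in one pass, but only $\widetilde\Theta(\sqrt\Delta/\varepsilon^2)$ bits in two. Our algorithms allow inserted records to be deleted. Our lower bounds hold without deletions, provided $\varepsilon$ and $1/\Delta$ are below a constant and the stream length and alphabet size are at least a suitable polynomial in $\Delta/\varepsilon$.

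## 1 Introduction

The entropy of a data stream can be estimated to small relative error in polylogarithmic space. Many quantities of interest, however, are *differences* of entropies, and they are often far smaller than the entropies involved. This paper asks how much space that cancellation costs.

Chakrabarti, Do Ba and Muthukrishnan [6] answered this for one difference. For a stream of length $m$ with frequencies $m_i$ and entropy $H$ bits, their *entropy norm* is $F_H=\sum_i m_i\lg m_i=m(\lg m-H)$. If $F_H/m\ge1/\Delta$, an additive estimate of $H$ gives a relative estimate of $F_H$ in space quadratic in $\Delta$. They showed that the true dependence on $\Delta$ is linear.

We pose the same question for every linear expression in entropies. Let the stream consist of records in $[n]^k$, where $k$ is a constant. Let $(X_1,\dots,X_k)$ be a uniformly random record of the stream, and let $X_S$ denote its attributes in $S$. An *entropy expression* is

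$$L\;=\;\sum_{\emptyset\ne S\subseteq[k]}c_S\,H(X_S), \tag{1}$$

with fixed real coefficients that are not all zero. To *estimate* $L$ is to output, with probability at least $2/3$, a value within $\varepsilon|L|$ of $L$ whenever $|L|\ge1/\Delta$. We call $L$ *definite* if it is nonnegative on all finitely supported distributions, or nonpositive on all of them. Otherwise $L$ is *indefinite*.

First, we show that definiteness decides whether the quadratic bound can be improved. Every definite expression can be estimated in two passes with space linear in $\Delta$ (see Theorem 2.3). Every indefinite expression needs quadratic space (see Theorem 2.6).

Second, we obtain the linear bound in *one pass* for conditional mutual information (see Theorem 3.2). The bound extends to all *Shannon-type* expressions, that is, nonnegative combinations of terms $I(X_A;X_B\mid X_C)$, where the sets may overlap or be empty.

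Third, we show that for mutual information a second pass lowers the dependence from $\Delta$ to $\sqrt\Delta$, and that both bounds are optimal (see Theorems 4.1 and 4.3).

| Expression | One pass | Any fixed number $\ge2$ of passes |
|---|---|---|
| $I(X;Y)$ | $\widetilde\Theta(\Delta/\varepsilon^2)$ | $\widetilde\Theta(\sqrt\Delta/\varepsilon^2)$ |
| $H(X\mid Y)$, $I(X;Y\mid Z)$ | $\widetilde\Theta(\Delta/\varepsilon^2)$ | $\widetilde\Theta(\Delta/\varepsilon^2)$ |
| Shannon-type | $\widetilde O(\Delta/\varepsilon^2)$ | $\widetilde O(\Delta/\varepsilon^2)$ |
| definite | $\widetilde O(\Delta^2/\varepsilon^2)$ | $\widetilde O(\Delta/\varepsilon^2)$, tight if $\sum_S c_S=0$ |
| indefinite | $\widetilde\Theta(\Delta^2/\varepsilon^2)$ | $\widetilde\Theta(\Delta^2/\varepsilon^2)$ |

Throughout, $\Delta\ge1$ and $0<\varepsilon<1$. The stream has at most $m\ge3$ insertions and deletions, and its final multiplicities are nonnegative and not all zero. A tilde hides factors polylogarithmic in $mn\Delta/\varepsilon$, and constants may depend on $L$. We measure space only: our decoding procedures enumerate the universe.

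The lower bounds use insertion-only streams. They hold in the range

$$\varepsilon\le 1/C,\qquad \Delta\ge C,\qquad m,n\ge(\Delta/\varepsilon)^C, \tag{2}$$

where $C$ is a sufficiently large constant. Some condition on $m$ and $n$ is necessary, since one can always store all the counts.

### 1.1 Background and Motivation

The application behind [6] is the detection of anomalies in network traffic. Packets have several fields, and an anomaly may show up only in the relation between them. Conditional entropy measures how far one field is from determining another. Mutual information and its conditional version measure how far two fields are from independence and from conditional independence. When such a relation holds for normal traffic and fails for a small part of it, the quantity being monitored is small. The dependence on $\Delta$ then governs the cost of monitoring.

The definite expressions are the subject of the theory of information inequalities. For $k\le3$, every nonnegative expression is Shannon-type [22]. For $k\ge4$ this is false [23], and no finite list of inequalities generates all the others [15]. An algorithm for all definite expressions therefore cannot proceed through a finite list of basic cases. Ours uses only the fact that the inequality is true.

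### 1.2 Related Work and Comparison to Our Work

After [6], Chakrabarti, Cormode and McGregor [5] estimated entropy to relative error in one pass and $\widetilde O(\varepsilon^{-2})$ space. Harvey, Nelson and Onak [11] obtained additive error $\varepsilon$ in $\widetilde O(\varepsilon^{-2})$ space with deletions. Jayaram and Woodruff [14] reduced the logarithmic factors for insertion-only streams, given a random oracle.

Without a promise, relative error requires polynomial space for conditional entropy [5], for mutual information [13], and for many information divergences [10]. These works therefore turn to additive error. Under our promise, additive estimates cost $\widetilde O(\Delta^2/\varepsilon^2)$, and this is the best earlier bound we know for mutual information and conditional mutual information. The $\ell_1$ distance from independence can be estimated in small space [4], but it does not determine the mutual information to within a constant factor.

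For conditional entropy without deletions, the suffix-counting estimator of [6] adapts directly and gives a linear bound, because it remains nonnegative. For mutual information it does not, since a suffix can be strongly dependent while the whole stream is independent.

We borrow several tools:

- Random rescaling comes from precision sampling [1].
- Lemma 3.1 is the multilevel Monte Carlo method [9]. Woodruff, Xie and Zhou [20] recently used a telescoping estimator for norm estimation.
- Sketching a product distribution from its marginals is due to Indyk and McGregor [13]. We use Pagh's convolution form [16].
- Lemma 2.4 is an entropy analogue of the self-bounding property of smooth nonnegative functions [19].
- Lemma 2.5 is a variant of known bounds for Gap-Hamming and for intersection size [7, 17, 21]. We prove it because we need particular promises. The proof measures error by conditional variance, as in [3, 18].
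- The padding in Theorem 4.3 follows the shift argument of [10].

## 2 Estimating General Entropy Expressions

This section proves the dichotomy. From now on logarithms are natural, and $p$ denotes the empirical distribution or one of its marginals. Every nonzero probability or conditional probability under $p$ is at least $1/m$.

### 2.1 Upper Bound

We begin with two tools that all our algorithms share. Let $M$ be a power of two that is a sufficiently large polynomial in $mn\Delta/\varepsilon$, and put $\Lambda=1+\ln M$.

An event holds *with high probability* (w.h.p.) if its failure probability can be made any desired inverse polynomial by enlarging $M$. Quantities of that size are called *negligible*. Our estimators are polynomially bounded, so such failures contribute negligibly to their second moments. We store reals to $O(\Lambda)$ bits and omit the negligible rounding errors. Constant success probabilities are amplified by taking medians.

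A family of *scales* is a $\lceil\Lambda\rceil$-wise independent family of variables $u_i$, each uniform on the grid $\{1/M,2/M,\dots,1\}$. It can be stored in $O(\Lambda^2)$ bits and has two properties.

**(S1)** For every grid point $a$, we have $\mathrm E[1/u_i\mid u_i\le a]\le\Lambda/a$. In particular, $\mathrm E[1/u_i]\le\Lambda$.

**(S2)** If $a_i\ge0$ and $\sum_i a_i\le1$, then w.h.p. at most $\Lambda$ indices satisfy $u_i\le a_i$. Indeed, the probability that $t=\lceil\Lambda\rceil$ of them do is at most $1/t!$.

The second tool is the median form of the Count-Min sketch [8].

**Lemma 2.1.** *Let $g$ be a real vector of polynomial dimension. Hash its coordinates into $8B$ buckets so that any two collide with probability $1/(8B)$, and store the bucket sums. Repeat this $O(\Lambda)$ times independently. W.h.p., for every $i$, the median of the buckets containing $i$ is within $\|g\|_1/B$ of $g_i$.*

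*Proof.* By Markov's inequality, one repetition fails for $i$ with probability at most $1/8$. Apply a Chernoff bound and a union bound. □

We call this a sketch of *width* $B$, and round widths up to powers of two. It is linear, so it supports deletions, and counts can be normalized to probabilities at the end of a pass.

Let $\zeta(x)$ be a function of the record $x$ that can be evaluated from a constant number of exact counts. The following procedure estimates its mean under $p$.

> **Algorithm 1: Two-Pass Estimator for a Mean**
>
> **Input:** a stream, a function $\zeta$, and a parameter $s\ge1$.
>
> 1. Choose scales $u_x$. In the first pass, sketch $g_x=p(x)/u_x$ with width $B=400\Lambda s$.
> 2. List the records whose estimate is at least $1/(2s)$, stopping after $B$ of them.
> 3. In the second pass, compute $p(x)$ and $\zeta(x)$ for each listed record.
> 4. Output the sum of $p(x)\zeta(x)/q_x$ over listed records with $u_x\le sp(x)$, where $q_x=\Pr[u_x\le sp(x)]$.

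**Lemma 2.2.** *Algorithm 1 uses $\widetilde O(s)$ bits. With probability at least $0.9$, its output is within $8\sqrt{\mathrm E_p[\zeta^2]/s}$ of $\mathrm E_p[\zeta]$.*

*Proof.* By (S1), $\|g\|_1\le100\Lambda$ with probability at least $0.99$. In that case, w.h.p. all sketch errors are at most $1/(4s)$. Then at most $B$ records pass the test in Step 2, and they include every record with $u_x\le sp(x)$.

The sum over all records with $u_x\le sp(x)$ has mean $\mathrm E_p[\zeta]$. Each $q_x$ equals $1$ or is at least $sp(x)/2$, so by pairwise independence the variance is at most $2\mathrm E_p[\zeta^2]/s$. Apply Chebyshev's inequality. □

We apply this to the *information density*

$$\iota(x)=\sum_S c_S\ln\frac1{p(x_S)},$$

whose mean is $L$.

**Theorem 2.3.** *Every definite entropy expression can be estimated in two passes using $\widetilde O(\Delta/\varepsilon^2)$ bits.*

The density can take both signs even when $L$ is definite. The next lemma shows that it nevertheless has little cancellation. Write $\|c\|=\sum_S|c_S|$.

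**Lemma 2.4.** *If $L$ is nonnegative on all finitely supported distributions, then $\mathrm E_p[\iota^2]\le5\|c\|(\ln m)\,L(p)$.*

*Proof.* We move $p$ in the direction that decreases $L$, and use the fact that $L$ cannot become negative. Let $\sigma^2=\mathrm{Var}_p[\iota]$ and $t=1/(2\|c\|\ln m)$. Since $|\iota|\le\|c\|\ln m$, the function

$$p'(x)=p(x)\bigl(1-t(\iota(x)-L(p))\bigr)$$

is a probability distribution. Its marginals satisfy $H(p'_S)=\mathrm E_{p'}[\ln(1/p(x_S))]-\mathrm{KL}(p'_S\|p_S)$. By data processing,

$$0\le\mathrm{KL}(p'_S\|p_S)\le\mathrm{KL}(p'\|p)\le\sum_x\frac{(p'(x)-p(x))^2}{p(x)}=t^2\sigma^2 .$$

Also $\mathrm E_{p'}[\iota]=L(p)-t\sigma^2$. Therefore

$$0\le L(p')\le L(p)-t\sigma^2+\|c\|t^2\sigma^2\le L(p)-t\sigma^2/2 .$$

This gives $\sigma^2\le4\|c\|(\ln m)L(p)$. Finally, $L(p)^2\le\|c\|(\ln m)L(p)$. □

*Proof of Theorem 2.3.* We may assume $L\ge0$. By Lemmas 2.2 and 2.4, Algorithm 1 with $\zeta=\iota$ has error $O(\sqrt{L\ln m/s})$. If $L\ge1/\Delta$, this is at most $\varepsilon L$ for a suitable $s=O(\Delta\varepsilon^{-2}\ln m)$. □

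### 2.2 Lower Bound

All our lower bounds are reductions from one communication problem.

**Lemma 2.5.** *Let $K$ exceed a sufficiently large constant, and let $U\ge2K$. Alice and Bob hold sets $A,B\subseteq[U]$, and $\Gamma=|A\cap B|$ is promised to be within $10^4\sqrt K$ of $K/4$. Any randomized protocol in which Bob learns $\Gamma$ to within $\sqrt K/100$, with probability at least $2/3$, uses $\Omega(U)$ bits. If only Alice sends a message, this holds even under the further promise $|B|\le K$.*

*Proof.* Let $\gamma=K/U$, and give each element of $[U]$ an independent *type*. With probability $\gamma$ the element is *shared*, and it joins each of $A$ and $B$ by an independent fair coin. Otherwise it is assigned to a uniformly random player, and joins only that player's set, again by a fair coin. Let $\mathcal T$ be the vector of types. In the one-way case we reveal $\mathcal T$ to Bob, who discards his unshared elements.

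The variable $\Gamma$ is binomial with mean $K/4$, variance at most $K/4$, and fourth central moment at most $K^2$. The promises therefore fail with probability at most $10^{-8}/4+2/K$. After a constant number of repetitions and a choice of coins, we have a deterministic protocol that errs with probability at most $10^{-8}$. Let $\Pi$ be its transcript and $|\Pi|$ its cost. Note that $\Pi$ depends only on $(A,B)$.

Bob clips his answer to the interval $K/4\pm100\sqrt K$ and rounds it to an integer $\widehat\Gamma$. By the fourth moment bound, clipping $\Gamma$ itself changes it by at most $10^{-4}K$ in mean square. The clipped answer and the clipped $\Gamma$ differ by at most $(10^{-4}+200^2\cdot10^{-8})K$ in mean square. Hence

$$\mathrm E(\widehat\Gamma-\Gamma)^2\le0.002K. \tag{3}$$

Let $\mathbf a,\mathbf b\in\{0,1\}^{K'}$ be the players' bits on the $K'$ shared elements, so that $\Gamma=\langle\mathbf a,\mathbf b\rangle$. We bound $\mathcal I=I(\mathbf a,\mathbf b;\Pi\mid\mathcal T)$ from both sides.

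*Step 1: $\mathcal I=\Omega(K)$.* Condition on values of $\mathcal T$, $\Pi$ and $\widehat\Gamma$. By the rectangle property, $\mathbf a$ and $\mathbf b$ remain independent. Let $\Sigma,\Sigma'$ be their conditional covariance matrices and $H,H'$ their conditional entropies. Put $d=2K'\ln2-H-H'$. Expanding the inner product around the two means gives uncorrelated terms, so $\mathrm{Var}[\Gamma]\ge\mathrm{tr}(\Sigma\Sigma')$.

Adding to $\mathbf a$ an independent uniform point of $[0,1]^{K'}$ gives a vector with differential entropy $H$ and covariance $\Sigma+\mathrm{Id}/12$. The Gaussian maximizes entropy for a given covariance, so

$$\det(\Sigma+\mathrm{Id}/12)^{1/K'}\ge e^{2H/K'}/(2\pi e).$$

The same holds for $\mathbf b$. A product of two positive definite matrices has positive eigenvalues, so the AM–GM inequality gives

$$\mathrm{tr}\bigl((\Sigma+\mathrm{Id}/12)(\Sigma'+\mathrm{Id}/12)\bigr)\ge K'\Bigl(\frac2{\pi e}\Bigr)^2e^{-2d/K'}\ge 0.0548K'-d .$$

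Since $\mathrm{tr}\,\Sigma$ and $\mathrm{tr}\,\Sigma'$ are at most $K'/4$, the left side is at most $\mathrm{tr}(\Sigma\Sigma')+7K'/144$. Thus $\mathrm{Var}[\Gamma]\ge0.006K'-d$, which also holds trivially when $K'=0$.

Averaging and using (3), we get $\mathrm E[d]\ge0.004K$. On the other hand, $\widehat\Gamma$ takes $O(\sqrt K)$ values, so $\mathrm E[d]\le\mathcal I+O(\log K)$. This proves Step 1.

*Step 2: $\mathcal I=O(\gamma|\Pi|)$.* Let $G_i$ consist of the type of $i$, together with its two bits if it is shared. Fix $G_j$ for all $j\ne i$, and let $\pi_{ab}$ be the law of $\Pi$ when the bits of $i$ are $(a,b)$. The remaining bits act as private coins.

We use two facts from [2] about the Hellinger metric, given by $\mathsf h^2(\pi,\pi')=\frac12\sum(\sqrt\pi-\sqrt{\pi'})^2$. First, a sample drawn from $\pi$ or $\pi'$ according to a fair bit carries $\Omega(\mathsf h^2(\pi,\pi'))$ information about that bit. Second, a private-coin protocol satisfies $\mathsf h(\pi_{00},\pi_{11})=\mathsf h(\pi_{01},\pi_{10})$.

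Put $\delta_i=\mathsf h^2(\pi_{00},\pi_{10})+\mathsf h^2(\pi_{00},\pi_{01})$. The elements are independent given $G$, and each is assigned to each player with probability at least $1/4$. By the first fact,

$$|\Pi|\ge\sum_iI(A_i,B_i;\Pi\mid G)=\Omega\Bigl(\sum_i\mathrm E[\delta_i]\Bigr).$$

By the second fact and the triangle inequality, any two of the four laws are at squared distance $O(\delta_i)$. Their average $\bar\pi$ satisfies $\pi_{ab}\le4\bar\pi$. Hence, using convexity of $\mathsf h^2$,

$$\mathrm{KL}(\pi_{ab}\|\bar\pi)\le\sum\frac{(\pi_{ab}-\bar\pi)^2}{\bar\pi}\le18\,\mathsf h^2(\pi_{ab},\bar\pi)=O(\delta_i).$$

The chain rule and the independence of the shared pairs now give

$$\mathcal I\le\gamma\sum_iI\bigl(A_i,B_i;\Pi\mid (G_j)_{j\ne i},\ i\text{ shared}\bigr)=O\Bigl(\gamma\sum_i\mathrm E[\delta_i]\Bigr)=O(\gamma|\Pi|).$$

The two steps together yield $|\Pi|=\Omega(K/\gamma)=\Omega(U)$. □

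**Theorem 2.6.** *In the range (2), consider an $\ell$-pass algorithm that estimates $L$ on insertion-only streams.*

1. *If $\sum_Sc_S=0$, it uses $\Omega(\Delta/(\ell\varepsilon^2))$ bits.*
2. *If $L$ is indefinite, it uses $\Omega(\Delta^2/(\ell\varepsilon^2))$ bits.*

*Proof.* The players will each build a part of the stream and simulate the algorithm, sending its memory at most $2\ell-1$ times. In the range (2), $K$ will be large enough that the promise implies $K/8\le\Gamma\le K/2$.

For $T\subseteq[k]$, let $\lambda_T=\sum_{S\cap T\ne\emptyset}c_S$. If every $\lambda_T$ vanished, then $\sum_{S\subseteq R}c_S=\lambda_{[k]}-\lambda_{[k]\setminus R}$ would vanish for every $R$, forcing $c=0$. So we may fix $T$ with $\lambda_T\ne0$.

For each $i\in[U]$, each player creates a *token*. The token is $i$ if $i$ is in the player's set, and is otherwise a symbol used nowhere else. The $2U$ tokens have entropy

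$$H_0=\ln(2U)-(\Gamma/U)\ln2 .$$

PART 1: Turn each token into a record. The attributes in $T$ hold a serial number unique to the record, and the other attributes hold the token. Since $\sum_Sc_S=0$,

$$L=\lambda_T\bigl(\ln(2U)-H_0\bigr)=\lambda_T(\Gamma/U)\ln2 .$$

Take $K=\Theta(\varepsilon^{-2})$ and $U=\Theta(K\Delta)$, both with small enough constants. Then $|L|\ge1/\Delta$, and an estimate of $L$ gives $\Gamma$ to within $\varepsilon K/2\le\sqrt K/100$. Lemma 2.5 applies.

PART 2: Take $K=\Theta(\Delta^2/\varepsilon^2)$, with a small enough constant, and $U=2K$. This time the attributes in $T$ hold the token and the others hold a constant. The resulting distribution $P$ has $L(P)=\lambda_TH_0$. Let $L_0$ be the value of this formula at $\Gamma=K/4$. Then $|L_0|=O(\log K)$, and for small enough $\varepsilon$,

$$|L(P)-L_0|=O(1/\sqrt K)\le1/\Delta .$$

We cancel $L_0$ using a fixed distribution $Q$. Let $P\otimes Q$ pair independent records attribute by attribute, so that $L(P\otimes Q)=L(P)+L(Q)$. By continuity, there are distributions $P^+,P^-$ with rational probabilities and $L(P^-)<0<L(P^+)$.

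Write $5/(2\Delta)-L_0$ as a sum of $O(\log K)$ copies of $L(P^+)$ or of $L(P^-)$, plus a remainder in $[L(P^-),L(P^+)]$. Some mixture of $P^+$ and $P^-$ attains the remainder. Entropy on a fixed alphabet is Hölder continuous with exponent $1/2$. So we can round the mixing weight to a fraction with denominator $O(\Delta^2)$ while changing $L$ by at most $1/(2\Delta)$.

Let $Q$ be the product of those copies and this mixture. It is the empirical distribution of $K^{O(1)}$ records, and $L(Q)+L_0\in[2/\Delta,3/\Delta]$. Each player pairs each of their records with every record of $Q$. The resulting stream has $L\in[1/\Delta,4/\Delta]$. An estimate therefore has error at most $4\varepsilon/\Delta$, and determines $\Gamma$ to within $O(K\varepsilon/\Delta)\le\sqrt K/100$. Lemma 2.5 applies again. □

**Remark.** Part 1 covers conditional entropy, conditional mutual information, and the slack of the Zhang–Yeung inequality [23]. The token stream has entropy norm $2\Gamma$, so the same proof shows that the product $\Delta/\varepsilon^2$ in the entropy norm algorithm of [6] is necessary.

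## 3 Estimating Conditional Mutual Information in One Pass

We now remove the second pass for $I=I(X;Y\mid Z)$. Our basic estimator will have small variance, but we can only compute it approximately, at a cost that grows with the accuracy. The following lemma lets us compute most copies coarsely.

**Lemma 3.1.** *Let $s=2^J$. Let $V,V_0,\dots,V_J$ be jointly distributed random variables, and put $V_{-1}=0$. Suppose that*

$$\mathrm E(V-V_j)^2\le\sigma^22^{-j}\qquad(-1\le j\le J),$$

*and that the pair $(V_{j-1},V_j)$ can be sampled using $\widetilde O(2^j)$ bits. Then $\mathrm E[V]$ can be estimated with mean square error $O((J+1)\sigma^2/s)$, using $\widetilde O(s)$ bits and the same number of passes.*

*Proof.* For each $j\ge0$, average $s2^{-j}$ independent copies of $V_j-V_{j-1}$, and add these averages. The mean is $\mathrm E[V_J]$, so the squared bias is at most $\sigma^2/s$. Since $\mathrm E(V_j-V_{j-1})^2\le6\sigma^22^{-j}$, each average has variance at most $6\sigma^2/s$. □

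Call a triple $(z,x,y)$ *live* if $p(z,x)>0$ and $p(z,y)>0$. For a live triple, write

$$r=p(x\mid z),\qquad\alpha=p(y\mid z,x),\qquad\beta=p(y\mid z).$$

Let $\kappa(\alpha,\beta)=\alpha\ln(\alpha/\beta)-\alpha+\beta$, which is nonnegative. Then $I=\sum p(z,x)\,\kappa(\alpha,\beta)$, where the sum is over live triples.

In one pass we can sample triples and learn $\alpha$ and $\beta$ to within a small fraction of $\alpha+\beta$. This says little about $\ln\beta$ when $\beta\ll\alpha$, so we split off that term. Put

$$\chi=\max\{\alpha-2\beta,0\},\qquad\psi=\min\{\alpha,2\beta\}\ln(\alpha/\beta)-\alpha+\beta,$$

with boundary values defined by continuity. Then

$$\kappa=\psi+\chi\ln\alpha-\chi\ln\beta. \tag{4}$$

The weight of the troublesome term,

$$p(z,x)\chi=\max\{p(z,x,y)-2p(z,x)p(z,y)/p(z),\,0\},$$

is symmetric in $x$ and $y$. So exchanging the attributes $X$ and $Y$, which preserves $I$, turns $\sum p(z,x)\chi\ln\beta$ into $\sum p(z,x)\chi\ln r$. It therefore suffices to estimate sums of the form

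$$I_\Psi=\sum p(z,x)\,\Psi(r,\alpha,\beta),\qquad\Psi\in\{\psi,\ \chi\ln\alpha,\ \chi\ln r\}.$$

The split loses only a logarithmic factor to cancellation. If $\alpha\ge2\beta$, then $\kappa\ge(\ln2-\frac12)\alpha$. Thus $\chi\le6\kappa$, and on live triples all three choices satisfy

$$|\Psi|\le7\kappa\ln m. \tag{5}$$

Choose three independent families of scales $u_z$, $v_{zx}$, $w_{zy}$, and define

$$a_z=\frac{p(z)}{u_z},\quad b_{zx}=\frac{p(z,x)}{u_zv_{zx}},\quad c_{zy}=\frac{p(z,y)}{u_zw_{zy}},\quad d_{zxy}=\frac{p(z,x,y)}{u_zv_{zx}w_{zy}} .$$

Let $g$ be the vector of all these numbers, and let $N=\|g\|_1$. Since $g$ is nonnegative, $N$ can be maintained in one counter. Note that $N\ge1$.

Let $\theta$ be the tent function supported on $[1,2]$, normalized so that $\int\theta(t)t^{-2}\,dt=1$. Given grid points $v$ and $w$, define a function on $[0,\infty)^4$ by

$$F(a,b,c,d)=\theta(a)\,\theta\Bigl(\frac ba\Bigr)\,\theta\Bigl(\frac{\alpha+\beta}{2w}\Bigr)\frac{2\Psi(r,\alpha,\beta)}{\alpha+\beta},\qquad r=\frac{vb}a,\quad\alpha=\frac{wd}b,\quad\beta=\frac{wc}a .$$

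We set $F=0$ if $ab=0$ or if one of the three factors $\theta$ vanishes. Let $F_{zxy}$ be the value at $(a_z,b_{zx},c_{zy},d_{zxy})$, with $v=v_{zx}$ and $w=w_{zy}$. For a live triple, $r,\alpha,\beta$ then have their earlier meanings. For any other triple, $F_{zxy}=0$.

Our basic estimator is $V=\sum F_{zxy}$. The following procedure approximates it, with $C_1$ the constant from Lemma 3.3 below.

> **Algorithm 2: Level-$j$ Estimator for $I_\Psi$**
>
> **Input:** a stream, the three families of scales, and a level $j\ge0$.
>
> 1. In one pass, compute $N$ and a sketch of $g$ with width $2^j$. Put $\eta=C_1\Lambda N2^{-j}$.
> 2. For every triple, evaluate $F$ at the four estimates given by the sketch. Move the result toward $0$ by $\eta$, stopping at $0$.
> 3. Output the sum $V_j$ of these values.

The full algorithm combines the levels by Lemma 3.1, and then combines the three sums by (4).

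**Theorem 3.2.** *There is a one-pass algorithm that uses $\widetilde O(\Delta/\varepsilon^2)$ bits and, with probability at least $2/3$, outputs $I=I(X;Y\mid Z)$ to within $\varepsilon(I+1/\Delta)$. No promise on $I$ is needed.*

The proof rests on the following properties of the basic estimator. Write $V^*=\sum|F_{zxy}|$.

**Lemma 3.3.**

1. *$|F|=O(\Lambda)$. For $\delta\ge1/M$, changing each argument of $F$ by at most $\delta$ changes $F$ by at most $C_1\Lambda\delta$, where $C_1$ is an absolute constant.*
2. *$|\mathrm E[V]-I_\Psi|$ is negligible, and $\mathrm E[V^*]=O(\Lambda I)$.*
3. *$\mathrm E[NV^*]=O(\Lambda^4I)$.*
4. *W.h.p., at most $\Lambda^3$ of the terms $F_{zxy}$ are nonzero.*

*Proof.* PROPERTY 1: Put $\alpha'=d/b$ and $\beta'=c/a$. On the support of $F$ we have $a\in[1,2]$, $b\in[1,4]$ and $\alpha'+\beta'\in[2,4]$. In particular, $a,b,c,d\le16$. Since $\psi$ and $\chi$ are homogeneous of degree one, the last factor of $F$ is $2/(\alpha'+\beta')$ times one of

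$$\psi(\alpha',\beta'),\qquad\chi(\alpha',\beta')(\ln\alpha'+\ln w),\qquad\chi(\alpha',\beta')(\ln(b/a)+\ln v).$$

Here $|\ln v|,|\ln w|\le\Lambda$, and $\chi>0$ forces $\alpha'\ge4/3$. So the last two expressions are bounded by $O(\Lambda)$ and are $O(\Lambda)$-Lipschitz on the support.

The function $\psi$ is bounded on the support. Its gradient is $(\ln(\alpha'/\beta'),\,1-\alpha'/\beta')$ when $\alpha'<2\beta'$, and $(2\beta'/\alpha'-1,\,2\ln(\alpha'/\beta')-1)$ when $\alpha'>2\beta'$.

Thus $F$ is continuous and piecewise smooth. Its partial derivatives in $a$ and $b$ are $O(\Lambda)$, and those in $c$ and $d$ are $O(\Lambda+|\ln c|)$ and $O(\Lambda+|\ln d|)$. Now change one argument at a time. The integral of $|\ln t|$ over a subinterval of $[0,16]$ of length at most $\delta$ is $O(\Lambda\delta)$, and the claim follows.

PROPERTY 2: For $0<q\le1$ we have $\int_0^1\theta(q/u)\,du=q$. The integrand has total variation $O(1)$, so a scale $u$ satisfies $\mathrm E[\theta(q/u)]=q\pm O(1/M)$. Apply this to the three independent factors of $F_{zxy}$, with $q=p(z)$, $q=r$ and $q=(\alpha+\beta)/2$. For a live triple each $q$ is at least $1/(2m)$, so

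$$\mathrm E[F_{zxy}]=(1\pm O(m/M))\,p(z,x)\,\Psi(r,\alpha,\beta).$$

The sign of $F_{zxy}$ does not depend on the scales. Sum over triples and use (5).

PROPERTY 3: Fix a triple, and condition on values of $u_z,v_{zx},w_{zy}$ for which $F_{zxy}\ne0$. Every other scale is still uniform, and the three families are still independent. By (S1), the entries of $g$ with first index different from $z$ contribute at most $4\Lambda^3$ to $N$ in expectation. The entries with first index $z$ contribute at most

$$a_z+(b_{zx}+\Lambda a_z)+(c_{zy}+\Lambda a_z)+(d_{zxy}+\Lambda b_{zx}+\Lambda c_{zy}+\Lambda^2a_z)=O(\Lambda^2).$$

Hence $\mathrm E[N|F_{zxy}|]=O(\Lambda^3)\,\mathrm E|F_{zxy}|$. Sum over triples and use Property 2.

PROPERTY 4: A nonzero term needs $u_z\le p(z)$, $v_{zx}\le p(x\mid z)$ and $w_{zy}\le(\alpha+\beta)/2$. These thresholds sum to at most $1$ over $z$, over $x$ for fixed $z$, and over $y$ for fixed $(z,x)$, respectively. Apply (S2) and a union bound. □

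*Proof of Theorem 3.2.* Assume that the sketch succeeds and that Property 4 holds. By Property 1 with $\delta=N2^{-j}$, each value computed in Step 2 is within $\eta$ of $F_{zxy}$ before it is moved. After the move, it lies between $0$ and $F_{zxy}$ and is within $2\eta$ of $F_{zxy}$. In particular, zero terms are computed exactly. Thus $|V-V_j|\le\min\{2\eta\Lambda^3,V^*\}$, and

$$(V-V_j)^2\le2\eta\Lambda^3V^*=2C_1\Lambda^42^{-j}\,NV^* .$$

Likewise $V^2=O(\Lambda^4V^*)$. By Properties 2 and 3, Lemma 3.1 applies with $\sigma^2=\widetilde O(I+1/\Delta)$, where the term $1/\Delta$ absorbs the failure events.

Each of the three sums is therefore estimated with mean square error $\widetilde O((I+1/\Delta)/s)$. For a suitable $s=\widetilde O(\Delta/\varepsilon^2)$, this is at most $\varepsilon^2(I+1/\Delta)^2/27$. The combined estimate then has mean square error at most $\varepsilon^2(I+1/\Delta)^2/3$, and Markov's inequality completes the proof. □

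**Corollary 3.4.** *In one pass, every Shannon-type expression can be estimated using $\widetilde O(\Delta/\varepsilon^2)$ bits, and every entropy expression using $\widetilde O(\Delta^2/\varepsilon^2)$ bits. For $k\le3$, the first bound holds for every definite expression.*

*Proof.* For a Shannon-type expression, apply Theorem 3.2 to each term. The errors add up to $O(\varepsilon(L+1/\Delta))=O(\varepsilon L)$, and we rescale $\varepsilon$. For a general expression, estimate each $H(X_S)=I(X_S;X_S)$ to additive error $\varepsilon/(\|c\|\Delta)$. This uses the theorem with $1$ in place of $\Delta$ and accuracy $\varepsilon/(\|c\|\Delta(1+\ln m))$. The last claim follows from the result of [22] quoted in Section 1.1. □

## 4 Estimating Mutual Information

Theorem 2.6 does not apply to $I=I(X;Y)$, whose coefficients sum to $1$. In this section we show that two passes do better than the linear bound for this measure, and that one pass does not.

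### 4.1 Upper Bound

Write $q_{xy}=p(x)p(y)$, $D_{xy}=p(x,y)-q_{xy}$ and $\phi_{xy}=\kappa(p(x,y),q_{xy})$. Then $I=\sum\phi_{xy}$, where sums range over pairs with $D_{xy}\ne0$. Let $R_x$ and $C_y$ be the $\ell_1$ norms of row $x$ and column $y$ of $D$. The idea is to sample pairs in proportion to $|D_{xy}|$. This helps because the total weight $\|D\|_1$ is only $O(\sqrt I)$.

We use Indyk's $\ell_1$ sketch [12]. It is a random linear map, with polylogarithmic seed and output size, from which the $\ell_1$ norm of a fixed vector with polynomially bounded integer entries can be recovered within a factor of $2$ w.h.p. The entries of $D$ have a common denominator of at most $m^2$. Applying one such map to every row thus defines numbers $\widehat R_x\in[R_x,2R_x]$. We condition on this event and fix the map. The algorithm will evaluate $\widehat R_x$ for only a few rows.

Suppose for now that we know a number $\tau\ge I$, and put $T=\sqrt{2\tau}$. Let $a_x$ be $\widehat R_x/(2T)$ and let $b_{xy}$ be $|D_{xy}|/\widehat R_x$, each rounded down to the grid. Choose two independent families of scales $v_x$ and $w_y$. Call a pair with $D_{xy}\ne0$ *selected* if $v_x\le a_x$ and $w_y\le b_{xy}$. The basic estimator is

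$$V=\sum_{(x,y)\text{ selected}}\frac{\phi_{xy}}{a_xb_{xy}} .$$

We will find the selected pairs among the large entries of $g_{xy}=D_{xy}/(v_xw_y)$. Although $g$ is not linear in the stream, it can be sketched in one pass. Hash $(x,y)$ to $h_1(x)+h_2(y)\bmod 8B$, where $h_1$ and $h_2$ are drawn independently from a pairwise independent uniform family. This has the collision probability required by Lemma 2.1. The bucket sums of $p(x,y)/(v_xw_y)$ are linear. The bucket sums of $q_{xy}/(v_xw_y)$ are the cyclic convolution of those of $p(x)/v_x$ under $h_1$ with those of $p(y)/w_y$ under $h_2$.

> **Algorithm 3: Level-$j$ Estimator for Mutual Information**
>
> **Input:** a stream, a guess $\tau$, the scales, the $\ell_1$ sketching map, and a level $j\ge0$.
>
> 1. In the first pass, sketch $g$ with width $2^j$.
> 2. List the pairs whose estimate has absolute value at least $T$, stopping after $2^j$ of them.
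> 3. In the second pass, compute the $\ell_1$ sketch of the marginal of $Y$. For each listed pair, compute $p(x)$, $p(y)$, $p(x,y)$ and the $\ell_1$ sketch of the row $p(x,\cdot)$. By linearity, these determine $\widehat R_x$.
> 4. Output the sum $V_j$ of $\phi_{xy}/(a_xb_{xy})$ over the listed pairs that are selected.

**Theorem 4.1.** *Mutual information can be estimated in two passes using $\widetilde O(\sqrt\Delta/\varepsilon^2)$ bits.*

The main danger is that selecting a pair magnifies the rest of its column, which may then hide the pair from the sketch. The last inequality of the following lemma controls this effect on average.

**Lemma 4.2.** *We have $\phi_{xy}\le|D_{xy}|\ln m$ and $\|D\|_1\le\sqrt{2I}$. Moreover,*

$$\sum_{x,y}\phi_{xy}\frac{R_xC_y}{|D_{xy}|}\le2I^{3/2}.$$

*Proof.* If $D_{xy}<0$, then $\phi_{xy}\le|D_{xy}|$. Otherwise $\phi_{xy}=\int_{q_{xy}}^{p(x,y)}\ln(t/q_{xy})\,dt$, and $p(x,y)/q_{xy}\le m$. This gives the first claim. The second is Pinsker's inequality.

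Applying Pinsker's inequality to each conditional distribution gives $\sum_xR_x^2/p(x)\le2I$ and $\sum_yC_y^2/p(y)\le2I$. From $\ln t\le t-1$ we get $\phi_{xy}\le D_{xy}^2/q_{xy}$. Hence, by Cauchy–Schwarz,

$$\sum_{x,y}\phi_{xy}\frac{R_xC_y}{|D_{xy}|}\le\sum_{x,y}\sqrt{\phi_{xy}}\;\frac{R_x}{\sqrt{p(x)}}\,\frac{C_y}{\sqrt{p(y)}}\le\sqrt I\cdot2I .\qquad\square$$

*Proof of Theorem 4.1.* Let $1/\Delta\le I\le\tau\le\ln m$, so that $\|D\|_1\le T$. Nonzero entries of $D$ have absolute value at least $1/m^2$, so rounding to the grid loses at most a factor of $2$. It follows that

$$\sum_xa_x\le1,\quad\sum_yb_{xy}\le1,\quad a_x\ge\frac{R_x}{4T},\quad b_{xy}\ge\frac{|D_{xy}|}{4R_x},\quad\frac{|D_{xy}|}{8T}\le a_xb_{xy}\le\frac{|D_{xy}|}{2T}.$$

A pair is selected with probability exactly $a_xb_{xy}$, so $\mathrm E[V]=I$. Each term of $V$ is at most $8T\ln m$. By (S2), w.h.p. at most $\Lambda^2$ pairs are selected, and then $V=\widetilde O(T)$.

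Let $N=\|g\|_1$. Separate the entries of $g$ according to whether they lie in row $x$ and whether they lie in column $y$. By (S1),

$$\mathrm E[N\mid(x,y)\text{ selected}]\le\Lambda^2\Bigl(\|D\|_1+\frac{R_x}{a_x}+\frac{C_y}{b_{xy}}+\frac{|D_{xy}|}{a_xb_{xy}}\Bigr)\le\Lambda^2\Bigl(13T+\frac{4R_xC_y}{|D_{xy}|}\Bigr).$$

Multiply by $\phi_{xy}$ and sum. By Lemma 4.2, $\mathrm E[VN]=O(\Lambda^2TI)$.

We always have $0\le V_j\le V$. Suppose that the sketch succeeds and that $N\le2^{j-1}T$. Then the sketch errors are at most $T/2$, so at most $2N/T\le2^j$ pairs pass the test in Step 2. Every selected pair passes it, since such a pair has $|g_{xy}|\ge2T$. Hence $V_j=V$ in this case. Up to negligible terms, we conclude that

$$\mathrm E(V-V_j)^2\le\widetilde O(T)\cdot\mathrm E\bigl[V\cdot\mathbf 1\{N>2^{j-1}T\}\bigr]\le\widetilde O(2^{-j})\cdot\mathrm E[VN]=\widetilde O(TI)\,2^{-j}.$$

Similarly $\mathrm E[V^2]=\widetilde O(TI)$. So Lemma 3.1 applies with $\sigma^2=\widetilde O(\tau^{3/2})$. Since $\tau\ge1/\Delta$, a suitable $s=\widetilde O(\sqrt\Delta/\varepsilon^2)$, followed by a median, gives an estimate $\widehat I_\tau$ with $|\widehat I_\tau-I|\le\varepsilon\tau/8$ w.h.p.

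It remains to choose $\tau$. Run all guesses $\tau=2^{-i}\ln m\ge1/\Delta$ in parallel. The space bound holds for wrong guesses too. Output $\widehat I_\tau$ for the largest $\tau$ with $\widehat I_\tau\ge\tau/4$. The guess in $[I,2I)$ meets this condition, so the chosen $\tau$ is at least $I$ and its estimate is accurate. Then $I\ge\tau/8$, and the error is at most $\varepsilon I$. □

### 4.2 Lower Bound

**Theorem 4.3.** *In the range (2), estimating $I(X;Y)$ requires $\Omega(\Delta/\varepsilon^2)$ bits in one pass, and $\Omega(\sqrt\Delta/(\ell\varepsilon^2))$ bits in $\ell$ passes. Both bounds hold for insertion-only streams in which $Y$ is a uniform bit.*

*Proof.* We use Lemma 2.5 with $K=\Theta(\varepsilon^{-2})$, taking a small enough constant. In the one-pass case we assume $|B|\le K$ and put $\omega=1$. Otherwise we put $\omega=\lceil U/K\rceil$.

The attribute $X$ ranges over $[U]\times\{0,1\}$. For each $i\notin A$, Alice inserts $\omega$ copies of each of the four records $((i,j),y)$ with $j,y\in\{0,1\}$. For each $i\in B$, Bob inserts $((i,0),0)$ and $((i,1),1)$. Then $Y$ is exactly uniform. The stream has length $m'\le6\omega U$, which Bob learns once Alice sends $|A|$.

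We have $I=\sum_xp(x)\,\mathrm{KL}(p(\cdot\mid x)\,\|\,\text{uniform})$. Only elements of $B$ contribute, and

$$m'I=2\Gamma\ln2+2(|B|-\Gamma)\xi,\qquad\text{where }\ \xi=(2\omega+1)\,\mathrm{KL}\Bigl(\frac{\omega+1}{2\omega+1}\,\Big\|\,\frac12\Bigr)\le\frac1{2\omega+1}.$$

In both cases $|B|\xi\le K/2$. Together with $K/8\le\Gamma\le K/2$, this gives $K/8\le m'I\le2K$. Since $\ln2-\xi>1/3$, an estimate of $I$ determines $\Gamma$ to within $3\varepsilon K\le\sqrt K/100$.

Finally, $I\ge K/(48\omega U)$. So the promise $I\ge1/\Delta$ holds with $U=\Theta(K\Delta)$ in the one-pass case, and with $U=\Theta(K\sqrt\Delta)$ in general. □

For records with two attributes, we can now classify every expression.

**Corollary 4.4.** *Let $L=aH(X\mid Y)+bH(Y\mid X)+cI(X;Y)$ be nonzero. In the range (2), for any fixed number of passes that is at least two, the space needed to estimate $L$ is $\widetilde\Theta(\Delta^\rho/\varepsilon^2)$. If two of $a,b,c$ have opposite signs, then $\rho=2$. Otherwise $\rho=1$ if $c=0$, $\rho=1/2$ if $a=b=0$, and $\rho=0$ in the remaining case.*

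*Proof.* Each of the three measures can be positive while the other two vanish. So opposite signs make $L$ indefinite. Also $\sum_Sc_S=c$. The first three cases therefore follow from the results above.

In the last case we may assume $a,c>0$ and $b\ge0$. Write $L=cH(X)+(a-c)H(X\mid Y)+bH(Y\mid X)$. We have $L=\Omega(H(X))$, and also $L=\Omega(H(Y))$ if $b>0$. It thus suffices to estimate $H(X\mid Y)$ to within $\varepsilon H(X)$, since taking $Y$ constant covers $H(X)$ itself.

As in [6], we set aside a majority candidate. Let $x^*$ be the bitwise majority of the values of $X$, which is known after one pass. Put $\mu=\Pr[X\ne x^*]$ and $\mu_y=\Pr[X\ne x^*\mid Y=y]$. Every other value has probability at most $1/2$, so $H(X)\ge\mu\ln2$. Moreover,

$$H(X\mid Y)=\sum_{x\ne x^*,\,y}p(x,y)\zeta(x,y),\qquad\zeta(x,y)=\ln\frac1{p(x\mid y)}+\frac{1-\mu_y}{\mu_y}\ln\frac1{1-\mu_y},$$

and $0\le\zeta\le1+\ln m$.

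Run the first pass of Algorithm 1 on each of the $O(\log n)$ substreams obtained by fixing one bit of $X$, and count their sizes. Keep the substreams whose bit disagrees with $x^*$; each has mass at most $\mu$. In the second pass, estimate on each of them the mean of $\zeta$ divided by the Hamming distance from $x$ to $x^*$. These means, weighted by the masses, sum to $H(X\mid Y)$. By Lemma 2.2, $\widetilde O(\varepsilon^{-2})$ bits give total error at most $\varepsilon\mu\ln2$.

The matching lower bound uses the distribution $P$ from Part 2 of Theorem 2.6, without $Q$, and with $U=2K$ and $K=\Theta(\varepsilon^{-2}/\log^2(1/\varepsilon))$. □

## 5 Conclusions

The linear dependence on $\Delta$ that [6] found for the entropy norm reflects a general rule. With two passes, an entropy expression can be estimated in space subquadratic in $\Delta$ exactly when it is, up to sign, the slack of an information inequality. For Shannon-type expressions one pass is enough, even with deletions. For mutual information a second pass reduces the cost to $\sqrt\Delta$.

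We leave two questions open. We do not know whether one pass and $\widetilde O(\Delta/\varepsilon^2)$ bits suffice for inequalities that are not Shannon-type, such as that of Zhang and Yeung. We also have not determined the multi-pass exponent of $\Delta$ for every definite expression in three or more attributes with $\sum_Sc_S\ne0$. It is at most $1$, and it would be interesting to know whether values other than $0$, $1/2$ and $1$ occur.
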